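# Accretivity with Respect to a Retraction on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** On Hadamard manifolds, monotone vector fields are accretive with respect to the exponential map. We determine how far this extends when the exponential map may be replaced by any smooth retraction. A retraction making smooth monotone fields on convex balls locally accretive exists if and only if a symmetric tensor solves an explicit Riccati inequality. On complete simply connected manifolds it can then be chosen to work for set-valued fields and for every step at which it is defined. On complete manifolds, nonpositive curvature is necessary for the strongly monotone version of the result, even with a second-order loss in the modulus. It is also necessary for the plain version when the volume is finite. In infinite volume it is not: we construct complete simply connected manifolds with focal points which have such a retraction and, in dimension at least three, others without focal points which have none. On spherical caps the optimal loss is found up to a constant factor, and exactly for the hemisphere.

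**Keywords** Monotone vector field · Accretive vector field · Retraction · Riccati inequality · Focal point · Resolvent

## 1 Introduction

Much of the theory of monotone operators in Hilbert spaces rests on the fact that they are accretive, so that their resolvents are nonexpansive. Monotone vector fields on manifolds were studied in [1, 2]. Wang, López, Martín-Márquez and Li [3] called a vector field $A$ *accretive* iff
$$d(x,y)\le d(\exp_x ru,\exp_y rv)\quad\text{for } u\in A(x),\ v\in A(y),\ r\ge0,$$
and *$\alpha$-strongly accretive* iff this holds with the factor $1+\alpha r$ on the left. They proved that, on a Hadamard manifold, these properties are equivalent to monotonicity and $\alpha$-strong monotonicity [3, Theorem 4.6].

Less is known in the presence of positive curvature. Arnold et al. [4] proved that the geodesic implicit Euler method is B-stable in nonpositive curvature and gave numerical evidence that it is not on the sphere. They also observed that the behaviour changes when geodesics are replaced by other curves, and they left positively curved manifolds for future work. In CAT(1) spaces, modified resolvents satisfying a nonspreading inequality were introduced in [5], and nonexpansive maps onto small convex sets were constructed in [6].

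Monotonicity depends only on the metric, whereas accretivity also depends on the map used to take a step. In optimization that map is usually a retraction [7]. Thus a failure of [3, Theorem 4.6] may be due either to the manifold or merely to the exponential map. The aim of this paper is to decide between these two possibilities.

We allow every smooth retraction, and we allow the factor $1+\alpha r$ to be weakened to $(1+p\alpha r)^{1/p}$ for some $p\ge 1$. The value $p=\infty$ stands for plain accretivity. As in [3], vector fields may be defined on convex subsets. This matters on a compact manifold, where a smooth monotone field with full domain is a Killing field.

We first show that the existence of a suitable retraction is equivalent to the solvability of a Riccati inequality, whose zero solution corresponds to nonpositive curvature. This gives two lower bounds valid for all retractions. On a complete manifold with a positive sectional curvature somewhere, no finite $p$ is possible. If the volume is finite, $p=\infty$ is impossible as well. In infinite volume, however, the case $p=\infty$ does extend beyond Hadamard manifolds. The complete simply connected manifolds to which it extends have no conjugate points, but they may have focal points. In dimension at least three, the absence of focal points is not sufficient. To our knowledge, the criterion, the lower bounds and these examples are new.

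Several ideas are borrowed. Studying a Riccati inequality along the geodesic flow goes back to Hopf [8]. Surrounding positive curvature by strong negative curvature is the method of Gulliver [9]. The weight $\cos d(o,\cdot)$ on balls comes from Jäger and Kaul [10] and Kendall [11]. Our branching counterexample was suggested by Kendall's propeller [12], which concerns the existence of convex functions.

Section 2 fixes the notation, and Sect. 3 proves the criterion. The lower bounds and examples for complete manifolds are in Sect. 4. Section 5 treats balls, where finite values of $p$ occur. The last section gives an application to resolvents.

## 2 Preliminaries

Throughout, $M$ is a connected smooth Riemannian manifold without boundary, of dimension $m\ge2$ and not necessarily complete. Standard facts can be found in [13]. We write $\nabla$ for the Levi-Civita connection, $\operatorname{Rm}$ for its curvature tensor, $K$ for the sectional curvature, and
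$$\mathcal K(u,w):=\langle \operatorname{Rm}(u,w)w,u\rangle=K(u,w)\,\|u\wedge w\|^2 .$$
When a unit vector $w$ is given, $u^\perp:=u-\langle u,w\rangle w$. For a field $J$ along a unit speed geodesic $\gamma:[0,\ell]\to M$, with $w=\gamma'$, the index form is
$$I(J):=\int_0^\ell\big(\|(J')^\perp\|^2-\mathcal K(J,w)\big)\,ds .$$

We call $M$ *simple* iff, for each $x$, the map $\exp_x$ is a diffeomorphism from its maximal domain onto $M$. Then two points are joined by a unique geodesic, which is minimal, and $d$ is smooth off the diagonal. Small open balls are simple, and so are complete simply connected manifolds without conjugate points. We say that $M$ has *no focal points* iff $\|Y\|$ is strictly increasing on $[t_0,\infty)$ for every nonzero Jacobi field $Y$ with $Y(t_0)=0$.

Let $\mathcal X(M)$ be the set of set-valued vector fields $A$ whose domain $D(A)$ is closed and contains a minimal geodesic between any two of its points. Such a field is *$\alpha$-strongly monotone* iff
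$$\langle v,\gamma'(1)\rangle-\langle u,\gamma'(0)\rangle\ge\alpha\, l(\gamma)^2$$
for every geodesic $\gamma:[0,1]\to D(A)$, of length $l(\gamma)$, and all $u\in A(\gamma(0))$, $v\in A(\gamma(1))$. It is *monotone* iff this holds with $\alpha=0$.

A *retraction* is a smooth map $R:\Omega\to M$, defined on an open fibrewise star-shaped neighbourhood $\Omega\subset TM$ of the zero section, with $R_x(0)=x$ and $dR_x(0)=\mathrm{id}$. Its *second-order part* is the symmetric $(1,2)$-tensor field $S$ given by
$$S(u,u):=-\frac{D}{dt}\frac{d}{dt}R_x(tu)\Big|_{t=0}.$$
Conversely, let $S$ be a smooth symmetric $(1,2)$-tensor field. The geodesics of the connection $\nabla+S$, which we call *$S$-geodesics*, solve $\nabla_{c'}c'=-S(c',c')$. The exponential map $R^S$ of this connection is a retraction with second-order part $S$. For $w\in T_xM$ we define the self-adjoint operator $S_w$ by
$$\langle S_wu,v\rangle:=\langle S(u,v),w\rangle .$$

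## 3 Accretive Vector Fields with Respect to a Retraction

**Definition 3.1** Let $R$ be a retraction, $\alpha>0$ and $1\le p<\infty$. A field $A\in\mathcal X(M)$ is *$(\alpha,p)$-strongly $R$-accretive* iff
$$(1+p\alpha r)^{1/p}\,d(x,y)\le d(R_x(ru),R_y(rv))\tag{1}$$
for all $x,y\in D(A)$, $u\in A(x)$, $v\in A(y)$ and $r\ge0$ with $ru,rv\in\Omega$. It is *$R$-accretive* iff this holds with the factor $1$ on the left. The *local* versions at a point require the inequality only for $x,y$ near that point and $r$ small.

**Definition 3.2** A retraction $R$ is

(a) *of class $p$*, where $1\le p<\infty$, iff for every $\alpha>0$ every $\alpha$-strongly monotone field is $(\alpha,p)$-strongly $R$-accretive;

(b) *of class $\infty$* iff every monotone field is $R$-accretive;

(c) *locally of class $p$*, where $1\le p\le\infty$, iff the corresponding implication holds in local form, at interior points, for smooth single-valued fields on closed convex balls.

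*Remark 3.3* By [3, Theorem 4.6], the exponential map of a Hadamard manifold is of class $1$ and of class $\infty$. Since
$$(1+pt)^{1/p}=1+t-\tfrac{p-1}2t^2+O(t^3),$$
a retraction achieving a factor $1+\alpha r-C\alpha^2r^2$, with $C$ independent of the field, is locally of some finite class. Our lower bounds use only the weak property (c).

For $1<p\le\infty$, we say that $S$ *satisfies* $(\mathrm C_p)$ iff, for all $x\in M$ and $u,w\in T_xM$ with $\|w\|=1$,
$$\mathcal K(u,w)+\langle(\nabla_wS)(u,u),w\rangle+\|(S_wu)^\perp\|^2+\frac{\langle S_wu,w\rangle^2}{p-1}\le0. \tag{$\mathrm C_p$}$$
Here $1/(p-1):=0$ for $p=\infty$. The condition becomes weaker as $p$ increases, and for $S=0$ it means $K\le0$.

**Lemma 3.4** *Let $\alpha\ge0$ and $u,w,\zeta\in T_xM$, with $\|w\|=1$ and $\zeta\perp w$. On some closed convex ball about $x$ there is a smooth $\alpha$-strongly monotone field $A$ with $A(x)=u$ and $\nabla_wA=\alpha w+\zeta$.*

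*Proof* Take normal coordinates $y$ at $x$ with $\partial_1=w$, and write $\langle A,\cdot\rangle=\sum a_i\,dy^i$. It suffices to make the form
$$E_{ij}:=\tfrac12(\partial_ia_j+\partial_ja_i)-\sum_k\Gamma_{ij}^ka_k-\alpha g_{ij}$$
positive semidefinite near $0$. Start with $a=u+Ty$, where
$$T=(\alpha+1)\,\mathrm{id}-ww^{T}+\zeta w^T-w\zeta^T.$$
Then $A$ has the required value and derivative, and $E(0)=\operatorname{diag}(0,1,\dots,1)$.

Let $\lambda(y)$ be the linear part of $E_{11}$, and subtract $\int_0^{y^1}\lambda\,dy^1$ from $a_1$. Now $E_{11}=O(|y|^2)$, $E_{1j}=O(|y|)$ and $E_{jk}=\delta_{jk}+O(|y|)$ for $j,k>1$. Hence, for some $C>0$ and all small $y$,
$$E(\xi,\xi)\ge-C|y|^2\xi_1^2+\tfrac12\sum_{j>1}\xi_j^2 .$$
Finally add $(C+1)\int_0^{y^1}|y|^2dy^1$ to $a_1$. This changes $E_{11}$ by $(C+1)|y|^2+O(|y|^3)$ and the other entries by $O(|y|^2)$, so $E\ge0$ near $0$. Neither correction affects the first-order jet of $A$ at $x$. □

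**Proposition 3.5** *Let $1<p\le\infty$. If $R$ is locally of class $p$, then its second-order part satisfies $(\mathrm C_p)$.*

*Proof* Take $A$ from Lemma 3.4, with $\alpha>0$ if $p<\infty$ and $\alpha=0$ if $p=\infty$. Put
$$\gamma(s)=\exp_xsw,\qquad F(r,s)=R_{\gamma(s)}\big(rA(\gamma(s))\big),\qquad Y(r)=\partial_sF(r,0).$$
Then $Y(0)=w$ and $Y'(0)=\alpha w+\zeta$. At $r=0$ we have $D_r\partial_rF=-S(A,A)$. Commuting covariant derivatives therefore gives
$$\langle Y''(0),w\rangle=-\mathcal K(u,w)-\langle(\nabla_wS)(u,u),w\rangle-2\langle S_wu,\alpha w+\zeta\rangle .$$
The function $N=\|Y\|$ satisfies $N(0)=1$, $N'(0)=\alpha$ and $N''(0)=\|\zeta\|^2+\langle Y''(0),w\rangle$.

Suppose that $p<\infty$. Apply (1) to $x$ and $\gamma(s)$, divide by $s$ and let $s\downarrow0$. We get $N(r)\ge(1+p\alpha r)^{1/p}$ for small $r\ge0$, whence $N''(0)\ge-(p-1)\alpha^2$. That is,
$$\mathcal K(u,w)+\langle(\nabla_wS)(u,u),w\rangle+2\langle S_wu,\zeta\rangle-\|\zeta\|^2+2\alpha\langle S_wu,w\rangle-(p-1)\alpha^2\le0 .$$
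Since $(\mathrm C_p)$ is even in $u$, we may assume that $\langle S_wu,w\rangle\ge0$. Choose $\zeta=(S_wu)^\perp$ and let $\alpha$ tend to $\langle S_wu,w\rangle/(p-1)$. This gives $(\mathrm C_p)$.

If $p=\infty$, then $N\ge1$ for small $r\ge 0$, so the same inequality holds without the terms containing $\alpha$. The same choice of $\zeta$ completes the proof. □

The next inequality is used both for the converse and for the obstructions.

**Lemma 3.6** *Let $S$ satisfy $(\mathrm C_p)$. Let $J$ be a piecewise smooth field along a unit speed geodesic $\gamma:[0,\ell]\to M$, and put $w=\gamma'$ and $b=\langle S_wJ,w\rangle$. Then*
$$I(J)\ge\Big[\langle S(J,J),w\rangle\Big]_0^\ell+\int_0^\ell\Big(\frac{b^2}{p-1}-2b\langle J',w\rangle\Big)ds. \tag{2}$$
*In particular, $M$ has no conjugate points.*

*Proof* By $(\mathrm C_p)$,
$$\begin{aligned}
\frac{d}{ds}\langle S(J,J),w\rangle&=\langle(\nabla_wS)(J,J),w\rangle+2\langle (S_wJ)^\perp,(J')^\perp\rangle+2b\langle J',w\rangle\\
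&\le\|(J')^\perp\|^2-\mathcal K(J,w)-\frac{b^2}{p-1}+2b\langle J',w\rangle .
\end{aligned}$$
Integration gives (2). Thus $I(J)\ge0$ for every normal field vanishing at both ends. A geodesic with conjugate end points, slightly extended, would carry such a field with $I(J)<0$. □

**Lemma 3.7** *Let $M$ be simple and let $S$ satisfy $(\mathrm C_p)$. Let $c_1,c_2:[0,r]\to M$ be $S$-geodesics and put $h=d(c_1,c_2)$. If $h(0)>0$ and $h'(0)\ge0$, then $h$ is nondecreasing. If moreover $p<\infty$, then $h^p$ is convex.*

*Proof* We work on the maximal interval containing $0$ on which $h>0$. Fix $t$, and let $\gamma$ be the unit speed geodesic from $c_1(t)$ to $c_2(t)$. Let $J$ be the Jacobi field along $\gamma$ with end values $c_1'(t)$ and $c_2'(t)$. Since $\langle J,w\rangle$ is affine, the first variation formula gives $\langle J',w\rangle=h'/h$.

The accelerations of the end points are $-S(J,J)$. Hence the second variation formula and (2) yield
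$$h''=I(J)-\Big[\langle S(J,J),w\rangle\Big]_0^{h}\ \ge\ \int_0^h\Big(\frac{b^2}{p-1}-2b\,\frac{h'}h\Big)ds. \tag{3}$$
In particular $h''\ge-\beta h'$, where $\beta=\frac2h\int_0^hb\,ds$ is continuous in $t$. So $h'\exp(\int_0^t\beta)$ is nondecreasing, and $h'\ge0$. It follows that $h$ never vanishes.

If $p<\infty$, the integrand in (3) is at least $-(p-1)(h'/h)^2$. Thus $hh''+(p-1)h'^2\ge0$, which means $(h^p)''\ge0$. □

**Theorem 3.8** *Let $1<p\le\infty$. The following assertions are equivalent.*

(i) *$M$ has a retraction which is locally of class $p$.*

(ii) *Some smooth symmetric tensor field $S$ satisfies $(\mathrm C_p)$.*

*If $M$ is simple, or complete and simply connected, they are also equivalent to:*

(iii) *$M$ has a retraction of class $p$.*

*In that case, let $S$ be as in (ii) and $A\in\mathcal X(M)$. Then $A$ is monotone if and only if it is $R^S$-accretive. For $p<\infty$, it is $\alpha$-strongly monotone if and only if it is $(\alpha,p)$-strongly $R^S$-accretive.*

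*Proof* Clearly (iii) implies (i), and (i) implies (ii) by Proposition 3.5. Assume (ii). If $M$ is complete and simply connected, it is simple by Lemma 3.6.

Suppose that $M$ is simple. For $x\ne y$, $u\in A(x)$ and $v\in A(y)$, put $h(t)=d(R^S_x(tu),R^S_y(tv))$. By the first variation formula, $A$ is $\alpha$-strongly monotone, with $\alpha\ge0$, exactly when $h'(0)\ge\alpha h(0)$ for all such data. In that case Lemma 3.7 gives $h(r)\ge h(0)$ and, for $p<\infty$,
$$h(r)^p\ge h(0)^p+p\,h(0)^{p-1}h'(0)\,r\ge(1+p\alpha r)\,h(0)^p .$$
The converse implications follow by differentiating at $r=0$. This proves (iii) and the last assertion.

For general $M$, apply this argument in a small convex open ball. A smooth field is locally bounded, so the $S$-geodesics involved stay in that ball when $x,y$ are near its centre and $r$ is small. Hence (ii) implies (i). □

## 4 Complete Riemannian Manifolds

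We begin with three situations in which no retraction improves on the exponential map.

**Theorem 4.1** *Assume that one of the following conditions holds:*

(i) *$p=1$;*

(ii) *$1<p<\infty$ and $M$ is complete;*

(iii) *$p=\infty$ and $M$ is complete with finite volume.*

*Then $M$ has a retraction which is locally of class $p$ if and only if $K\le0$.*

*Proof* If $K\le0$, then $S=0$ satisfies $(\mathrm C_p)$ for every $p>1$. The proof of Theorem 3.8 shows that $\exp$ is locally of class $p$, with neighbourhoods independent of $p$. Letting $p\downarrow1$ covers the case $p=1$.

Conversely, let $S$ be the second-order part of a retraction which is locally of class $p$. We shall use the following fact:
$$S_ww=0\ \text{ for all } w\quad\Longrightarrow\quad S=0. \tag{4}$$
Indeed, the trilinear form $\langle S(u,v),w\rangle$ is then symmetric in its first two arguments and skew in its last two, so it vanishes.

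(i) The retraction is locally of every finite class, so $S$ satisfies $(\mathrm C_{p'})$ for all $p'>1$. Letting $p'\downarrow1$ gives $\langle u,S_ww\rangle=0$ for all $u,w$. By (4), $S=0$, and hence $K\le0$.

In the other two cases, consider $q(w)=\langle S(w,w),w\rangle$ on the unit tangent bundle, and let $q'$ be its derivative along the geodesic flow. Taking $u=w$ in $(\mathrm C_p)$ we get
$$q'+\|(S_ww)^\perp\|^2+\frac{q^2}{p-1}\le0. \tag{5}$$

(ii) A solution of $q'\le-q^2/(p-1)$ which is nonzero somewhere blows up in finite forward or backward time. Since $M$ is complete, $q\equiv0$. Then (5) gives $S_ww=0$, so again $S=0$ and $K\le0$.

(iii) By (5), $q$ is nonincreasing along the geodesic flow, which preserves the finite Liouville measure. By Poincaré's theorem almost every unit vector is recurrent, and $q$ is constant on the forward orbit of a recurrent vector. By continuity $q'\equiv0$. Now (5) shows that $S_ww$ is a multiple of $w$.

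In an orthonormal basis, the components $P_i$ of the quadratic map $w\mapsto S_ww$ therefore satisfy $w_jP_i=w_iP_j$. Since $m\ge2$, the coordinate $w_1$ divides $P_1$, and $P_i=w_i\cdot(P_1/w_1)$ for all $i$. Thus $S_ww=\langle X,w\rangle w$ for a smooth vector field $X$. Applying (4) to the difference of the two sides, we obtain
$$S(u,v)=\langle u,v\rangle X .$$
Consequently $\langle\nabla_wX,w\rangle=q'=0$. For orthonormal $u,w$, condition $(\mathrm C_\infty)$ now reads $K(u,w)+\langle X,w\rangle^2\le0$. □

In particular, Gulliver's compact manifolds with curvature of both signs [9] have no retraction which is locally of class $\infty$, although they have no conjugate points. To show that the volume assumption is needed, we use tensors of gradient type.

**Lemma 4.2** *Let $\varphi$ be a smooth function such that, for all orthonormal $w,e$,*
$$\operatorname{Hess}\varphi(w,w)\ge\max\Big\{K(e,w)+d\varphi(w)^2,\ \frac{d\varphi(w)^2}{p-1}\Big\}.$$
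*Then $S(u,v)=-\langle u,v\rangle\operatorname{grad}\varphi$ satisfies $(\mathrm C_p)$.*

*Proof* We have $S_w=-d\varphi(w)\,\mathrm{id}$. Write $u=\sigma e+\tau w$ with $e$ a unit vector orthogonal to $w$. The left-hand side of $(\mathrm C_p)$ equals
$$\sigma^2\big(K(e,w)+d\varphi(w)^2-\operatorname{Hess}\varphi(w,w)\big)+\tau^2\Big(\frac{d\varphi(w)^2}{p-1}-\operatorname{Hess}\varphi(w,w)\Big)\le 0.\qquad\square$$

**Theorem 4.3** *Let $m\ge2$ and $0<\rho<\pi/2$. There is a complete metric on $\mathbb R^m$ which contains a ball of radius $\rho$ and constant curvature $1$, and which has a retraction of class $\infty$. For $\rho>\pi/4$ this metric has focal points.*

*Proof* Fix $t_1\in(\rho,\pi/2)$ and $a>\tan t_1$. Choose smooth functions $k,\psi$ on $[0,\infty)$ such that

- $k\le1$, with $k=1$ on $[0,\rho]$ and $k=-a^2$ on $[t_1,\infty)$;
- $\psi$ is nondecreasing, $\psi\le a$, and $\psi=\tan$ on $[0,t_1]$.

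Then $\psi'\ge\psi^2+k$ everywhere. Let $f''+kf=0$ with $f(0)=0$ and $f'(0)=1$.

On $(0,t_1]$, Sturm's theorem gives $f\ge\sin t$ and $f'/f\ge\cot t$. Hence $f'\ge\cos t$, $\psi f'/f\ge1$ and $\psi ff'+f'^2\ge1$ there. On $[t_1,\infty)$ the functions $f,f',\psi$ are positive and nondecreasing, and $k<0$. Therefore, for all $t>0$,
$$\frac{\psi f'}f\ge\max\Big\{0,\ k,\ \frac{1-f'^2}{f^2}\Big\}. \tag{6}$$

Consider the complete smooth metric $dt^2+f(t)^2g_{\mathbb S^{m-1}}$ and the function $\varphi=\int_0^t\psi$. For orthonormal $w,e$ with radial components $w_t,e_t$,
$$K(e,w)=k\,(w_t^2+e_t^2)+\frac{1-f'^2}{f^2}(1-w_t^2-e_t^2),$$
$$\operatorname{Hess}\varphi(w,w)=\psi'w_t^2+\frac{\psi f'}f(1-w_t^2).$$
By (6) and $\psi'\ge\max\{0,\psi^2+k\}$, Lemma 4.2 applies with $p=\infty$. Theorem 3.8 provides the retraction.

If $\rho>\pi/4$, a diameter of the ball is longer than $\pi/2$ and carries a Jacobi field of norm $\sin s$. So there are focal points. □

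Lemma 3.6 might suggest that $(\mathrm C_\infty)$ can be solved whenever each single geodesic is sufficiently stable. This is false, because $S_w$ depends linearly on $w$, and this couples the geodesics that meet at a point.

**Theorem 4.4** *Let $m\ge3$. There is a complete metric on $\mathbb R^m$ without focal points for which no retraction is locally of class $\infty$. It can be chosen equal to a metric of constant negative curvature outside a compact set, and arbitrarily $C^1$-close to that metric.*

*Proof* Put $\ell=3/2$ and $a=15$, so that $\ell<\arctan a$. Let $g_0$ be the hyperbolic metric of curvature $-a^2$. Let $\Sigma$ be a totally geodesic plane and $n$ a parallel unit normal field along $\Sigma$.

In $\Sigma$ take a tree $\mathcal T$ with five geodesic edges of length $\ell$: a central edge, and two outer edges at each of its ends, all angles being $2\pi/3$. The perpendicular bisector of the central edge separates the two pairs of outer edges, so edges meet only at common vertices. Moreover, no geodesic line contains two edges. Indeed, adjacent edges are not collinear, and a line containing two nonadjacent edges would contain the central one.

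*Step 1: the metric.* For an edge $e$, let $d_e$ be the distance to the line containing $e$. Let $s_e$ be the arc length coordinate of the projection onto this line, with $e$ corresponding to $[0,\ell]$. Choose $\chi\in C_c^\infty(0,\ell)$ with
$$0\le\chi\le1,\qquad\int_0^\ell(1-\chi)<\frac1{6(1+a^2)}. \tag{7}$$
Choose also a smooth convex nonincreasing function $\theta$ on $[0,\infty)$, vanishing on $[1,\infty)$, with $2\theta'(0)=-(1+a^2)$. Set
$$\phi_\delta=\delta^2\sum_e\chi(s_e)\,\theta(d_e^2/\delta^2),\qquad g_\delta=e^{2\phi_\delta}g_0 .$$
For small $\delta$, the five summands are supported in disjoint tubes. Also $\phi_\delta$ and $d\phi_\delta$ are $O(\delta)$, so $g_\delta\to g_0$ in $C^1$.

In the tube about $e$ we have $\operatorname{Hess}d_e^2=2(g_0-ds_e^2)+O(\delta)$. Since $\theta''\ge0$, it follows that
$$-\operatorname{Hess}\phi_\delta\le(1+a^2)(g_0-ds_e^2)+O(\delta)$$
in the tube. On $e$ itself,
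$$-\operatorname{Hess}\phi_\delta=(1+a^2)\,\chi\,(g_0-ds_e^2)+O(\delta).$$
For $g_0$-orthonormal $v_1,v_2$, the formula for a conformal change gives
$$e^{2\phi_\delta}K_\delta(v_1,v_2)=-a^2-\operatorname{Hess}\phi_\delta(v_1,v_1)-\operatorname{Hess}\phi_\delta(v_2,v_2)+O(\delta^2).$$
Thus $K_\delta=-a^2$ outside the tubes, while in the tube about $e$,
$$K_\delta(v_1,v_2)\le1+(1+a^2)\big(1-ds_e(v_1)^2\big)+O(\delta). \tag{8}$$
Along $e$, with tangent vector $w$,
$$K_\delta(n,w)=1-(1+a^2)(1-\chi)+O(\delta). \tag{9}$$

*Step 2: there is no retraction.* Along each edge, $\operatorname{grad}\phi_\delta$ is tangent to the edge. Hence the edges are geodesics of $g_\delta$ up to parametrization, and $\nu=e^{-\phi_\delta}n$ is a parallel unit normal field along them. Near the vertices $\phi_\delta=0$.

Let $J=\nu$ on the central edge. On each outer edge let $J=(1-s/\ell)\nu$, where $s$ is the $g_0$-arc length from the branch vertex.

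Suppose that $S$ satisfies $(\mathrm C_\infty)$ for $g_\delta$, and add the five inequalities (2). The integrals on the right vanish because $J$ is normal. The boundary terms vanish at the four free ends. At each branch vertex they add up to $-\langle S(n,n),w_1+w_2+w_3\rangle$, where the $w_i$ are the outgoing unit tangent vectors. This is zero, since $w_1+w_2+w_3=0$. Hence $\sum_eI(J)\ge0$.

On the other hand, (9) and (7) give
$$\limsup_{\delta\to0}\sum_eI(J)\le-\ell+4\Big(\frac1\ell-\frac\ell3\Big)+5(1+a^2)\int_0^\ell(1-\chi)<-\frac56+\frac56=0 .$$
So, for small $\delta$, condition $(\mathrm C_\infty)$ has no solution, and Theorem 3.8 applies.

*Step 3: there are no focal points.* Suppose, on the contrary, that $\delta_j\to0$ and that some unit speed geodesic $\gamma_j$ of $g_{\delta_j}$ has focal points. Then $\gamma_j$ meets a fixed closed $g_0$-ball containing all the tubes in its interior, and we may assume that $\gamma_j(0)$ lies in this ball. The Christoffel symbols converge uniformly. Thus, along a subsequence, $\gamma_j$ converges in $C^1_{\rm loc}$ to a $g_0$-geodesic $\gamma$.

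Let $k_j(s)$ be the largest curvature of a plane containing $\gamma_j'(s)$. A geodesic which leaves the ball never returns. Hence there is $T$ such that $k_j=-a^2$ outside $[-T,T]$ for large $j$.

The line $\gamma$ contains at most one edge and meets each other edge in at most one point. Define $k_\infty=1$ on the parameter interval of that edge, if there is one, and $k_\infty=-a^2$ elsewhere. By (8), the functions $k_j$ are uniformly bounded above, and $\limsup_j k_j\le k_\infty$ almost everywhere. Therefore $\tilde k_j:=\max\{k_j,k_\infty\}$ converges to $k_\infty$ in $L^1[-T,T]$.

The solution of $U'+U^2+k_\infty=0$ with $U(-T)=a$ stays between $\tan(\arctan a-\ell)>0$ and $a$. By continuous dependence on $L^1$ coefficients, for large $j$ the solution of
$$U'+U^2+\tilde k_j=0,\qquad U(-T)=a,$$
exists and is positive on $[-T,T]$. Outside this interval the equation is $U'=a^2-U^2$, so $U$ is defined and positive on $\mathbb R$.

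Let $Y$ be a nonzero normal Jacobi field along $\gamma_j$ with $Y(t_0)=0$. For $t>t_0$,
$$\langle Y,Y'\rangle(t)\ge\int_{t_0}^t\big(\|Y'\|^2-\tilde k_j\|Y\|^2\big)=\int_{t_0}^t\|Y'-UY\|^2+U(t)\|Y(t)\|^2>0 .$$
Tangential Jacobi fields are affine, so $\gamma_j$ has no focal points. This is a contradiction. □

*Remark 4.5* Among complete simply connected manifolds, those with a retraction of class $\infty$ include the Hadamard manifolds and have no conjugate points. For $m\ge3$, both inclusions are strict, and this class neither contains nor is contained in the class without focal points. We do not know whether Theorem 4.4 holds for $m=2$.

## 5 Strong Accretivity on Balls

Without completeness, positive curvature is compatible with a finite class $p>1$. The next theorem measures the loss.

**Theorem 5.1** *Let $0<\rho\le\pi/2$.*

(i) *Let $M$ be simple with $K\le1$, and suppose that $d(o,\cdot)<\rho$ on $M$ for some $o\in M$. Then $M$ has a retraction of class $1+\sin^2\rho$.*

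(ii) *Let $M$ be an open cap of radius $\rho$ in the unit sphere. If some retraction is locally of class $p$, then $p\ge1+\frac4{27}\rho^2$. For $\rho=\pi/2$ one has $p\ge2$.*

*Thus the best factor of the form (1) on the open hemisphere is $\sqrt{1+2\alpha r}$. A cap of radius greater than $\pi/2$ has no retraction which is locally of any class.*

*Proof* (i) Let $\varphi=-\log\cos d(o,\cdot)$. The Hessian comparison theorem gives
$$\operatorname{Hess}\varphi(w,w)\ge1+d\varphi(w)^2$$
for unit $w$. Since $|d\varphi(w)|\le\tan d(o,\cdot)$, the right-hand side is at least $d\varphi(w)^2/\sin^2\rho$. Apply Lemma 4.2 and Theorem 3.8.

(ii) By Theorem 4.1(i), $p>1$, and we may assume that $p<\infty$. Put $\varepsilon=p-1$ and let $S$ satisfy $(\mathrm C_p)$. On a totally geodesic two-dimensional cap through the centre, take polar coordinates $(t,\vartheta)$ and the frame $e_1=\partial_t$, $e_2=\partial_\vartheta/\sin t$. Define
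$$q=\langle S(e_1,e_1),e_1\rangle,\qquad P=\langle S(e_1,e_1),e_2\rangle,\qquad Q=\langle S(e_1,e_2),e_2\rangle .$$
Condition $(\mathrm C_p)$ with $u=w=e_1$ gives $\partial_tq\le-q^2/\varepsilon$. Since $q$ remains finite for $t<\rho$, we get
$$q\ge-\frac{\varepsilon}{\rho-t}.$$

Next, $\nabla_{e_2}e_1=(\cot t)e_2$ and $\nabla_{e_2}e_2=-(\cot t)e_1$. Thus $(\mathrm C_p)$ with $u=e_1$ and $w=e_2$ gives
$$1+e_2(P)-2Q\cot t+q\cot t+Q^2/\varepsilon\le0 .$$
At a maximum point of $P$ on the circle of radius $t$, we have $e_2(P)=0$. Therefore
$$1\le\varepsilon\Big(\cot^2t+\frac{\cot t}{\rho-t}\Big)\quad\text{for each } 0<t<\rho .$$
Taking $t=2\rho/3$ and using $\cot t\le1/t$ yields $\varepsilon\ge4\rho^2/27$. For $\rho=\pi/2$, letting $t\to\pi/2$ yields $\varepsilon\ge1$.

Finally, a cap of larger radius contains conjugate points. It is excluded by Proposition 3.5 and Lemma 3.6. □

*Remark 5.2* On the hemisphere, the $S$-geodesics in (i) are the curves whose orthogonal projections onto the equatorial ball are affinely parametrized lines. For $m=3$ this is, up to scale, the Bloch ball with the Bures metric. The case $p=\infty$ then reflects the known joint concavity of the fidelity [14, Sect. 9.2].

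## 6 Application to Resolvents

The retraction $R^S$ need not be defined on all of $TM$. The next result, a partial counterpart of [3, Theorem 4.6(ii)], shows that this does not restrict the implicit step for a continuous field with a singularity. It applies in particular to the manifolds of Theorem 4.3, and to gradients of $C^1$ convex functions that attain their minimum.

**Theorem 6.1** *Let $M$ be complete and simply connected, and let $S$ satisfy $(\mathrm C_\infty)$. Let $A$ be a continuous single-valued monotone field with $D(A)=M$ and a singularity $x^*$. Then, for every $r>0$ and $z\in M$, the equation*
$$R^S_x(rA(x))=z$$
*has a unique solution $x=J_r(z)$, and $J_r:M\to M$ is nonexpansive. If $A$ is strongly monotone, then $J_r^n(z)\to x^*$.*

*Proof* The set $V=\{x:rA(x)\in\Omega\}$ is open and contains $x^*$. For $x\in V$, put $c_x(t)=R^S_x(tA(x))$ and $\Phi(x)=c_x(r)$. By Lemma 3.7,
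$$d(x,y)\le d(c_x(t),c_y(t))\le d(\Phi(x),\Phi(y))\quad\text{for } x,y\in V,\ 0\le t\le r. \tag{10}$$
Thus $\Phi$ is continuous and injective, and $\Phi(V)$ is open by invariance of domain.

Suppose that $\Phi(x_j)\to z$. By (10) and completeness, the curves $c_{x_j}$ converge uniformly to a curve $c$ with $c(r)=z$. In a convex normal neighbourhood for the connection $\nabla+S$, geodesic segments depend smoothly on their end points [15]. Hence $c$ is an $S$-geodesic, and $c'(0)=\lim_jA(x_j)=A(c(0))$. It follows that $c(0)\in V$ and $\Phi(c(0))=z$.

So $\Phi(V)$ is also closed, and therefore equals $M$. By (10), $J_r=\Phi^{-1}$ is nonexpansive, and it fixes $x^*$.

Now let $A$ be strongly monotone. For $x\in V\setminus\{x^*\}$, the nondecreasing function $t\mapsto d(c_x(t),x^*)$ has a positive derivative at $0$. Hence $d(J_r(y),x^*)<d(y,x^*)$ for every $y\ne x^*$. The sequence $\{J_r^n(z)\}$ is bounded, and its distance to $x^*$ decreases to a limit. Any cluster point $y$ therefore satisfies $d(J_r(y),x^*)=d(y,x^*)$, so $y=x^*$. □

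## References

1. Németh, S.Z.: Monotone vector fields. Publ. Math. Debr. **54**, 437–449 (1999)
2. Li, C., López, G., Martín-Márquez, V.: Monotone vector fields and the proximal point algorithm on Hadamard manifolds. J. Lond. Math. Soc. **79**, 663–683 (2009)
3. Wang, J.H., López, G., Martín-Márquez, V., Li, C.: Monotone and accretive vector fields on Riemannian manifolds. J. Optim. Theory Appl. **146**, 691–708 (2010)
4. Arnold, M., Celledoni, E., Çokaj, E., Owren, B., Tumiotto, D.: B-stability of numerical integrators on Riemannian manifolds. arXiv:2308.08261 (2023)
5. Kimura, Y., Kohsaka, F.: Spherical nonspreadingness of resolvents of convex functions in geodesic spaces. J. Fixed Point Theory Appl. **18**, 93–115 (2016)
6. Lytchak, A., Petrunin, A.: Short retractions of CAT(1) spaces. Proc. Am. Math. Soc. **149**, 1247–1257 (2021)
7. Absil, P.-A., Mahony, R., Sepulchre, R.: Optimization Algorithms on Matrix Manifolds. Princeton University Press, Princeton (2008)
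8. Hopf, E.: Closed surfaces without conjugate points. Proc. Natl. Acad. Sci. USA **34**, 47–51 (1948)
9. Gulliver, R.: On the variety of manifolds without conjugate points. Trans. Am. Math. Soc. **210**, 185–201 (1975)
10. Jäger, W., Kaul, H.: Uniqueness and stability of harmonic maps and their Jacobi fields. Manuscr. Math. **28**, 269–291 (1979)
11. Kendall, W.S.: Convexity and the hemisphere. J. Lond. Math. Soc. **43**, 567–576 (1991)
12. Kendall, W.S.: The propeller: a counterexample to a conjectured criterion for the existence of certain convex functions. J. Lond. Math. Soc. **46**, 364–374 (1992)
13. Sakai, T.: Riemannian Geometry. American Mathematical Society, Providence (1996)
14. Nielsen, M.A., Chuang, I.L.: Quantum Computation and Quantum Information. Cambridge University Press, Cambridge (2000)
15. Whitehead, J.H.C.: Convex regions in the geometry of paths. Q. J. Math. **3**, 33–42 (1932)
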